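# A Cramér–Rao Bound for Unnormalized Models: When Diffusion Cannot Beat Vanilla Score Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vanilla score matching is inefficient for multimodal distributions, and diffusion-based denoising score matching is not. However, the latter needs the scores of the noised model, which an unnormalized density does not supply. We determine what can be achieved by arbitrary estimators that only evaluate the unnormalized density and its derivatives. For high-dimensional exponential families built on any finite isotropic Gaussian mixture, the Fisher information in the Cramér–Rao bound must be replaced by its within-mode part. The constant is exact: polynomially many evaluations attain it, and subexponentially many cannot improve it. We also find the exchange rate between data and computation. With $n$ observations, $N\ge n$ evaluations and Poincaré constant $\kappa$, the minimax squared error is $\min\{1,\,1/n+\kappa/N\}$, up to logarithms and a factor of the dimension. For $N=n$ the dimension factor disappears, and vanilla score matching is optimal up to $\log^2 n$.

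## 1 Introduction

Score matching (Hyvärinen, 2005) estimates the parameter of a density that is known only up to its normalizing constant. Its best-known defect is that it barely sees the relative weights of well-separated modes (Wenliang and Kanagawa, 2021). Koehler et al. (2023) traced this defect to isoperimetry: a sparse cut can make the score matching estimator (SME) far less efficient than maximum likelihood.

Denoising along a diffusion removes the defect. Chewi et al. (2025) proved that the diffusion-based denoising score matching estimator (DDSME) is asymptotically efficient when its time horizon grows fast enough. Lütke Schwienhorst et al. (2026) compared the two estimators for the weight of a mixture of two Gaussians whose means are $2\Delta$ apart. The asymptotic variance of the SME is at least of order $\Delta/\mathtt C_{\rm IP}$, where $\mathtt C_{\rm IP}=2\varphi(\Delta)$ is the isoperimetric constant of the family. The DDSME with horizon $T\ge\log\Delta^2$ has an error bound that does not grow with $\Delta$.

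The two estimators do not use the same resources. The SME differentiates the unnormalized density at each observation. The DDSME needs the score of the model after Gaussian convolution, which is a ratio of integrals over the whole sample space. For a Gaussian mixture these integrals are explicit, but so is the likelihood. For unnormalized models, Lütke Schwienhorst et al. (2026, Section 4.2) use Monte Carlo approximations, and they expect these to remain feasible in dimensions where maximum likelihood is not. This raises two questions.

**Question 1:** How much of the Fisher information can be used by an estimator that only evaluates the unnormalized density?

**Question 2:** Is the price of poor isoperimetry specific to the SME, or must every such estimator pay it?

We answer both for one-parameter exponential families. We call an estimator *black-box* if it accesses the model by evaluating the unnormalized density and its derivatives, at points of its choice. All other computation is free. This covers contrastive divergence, noise-contrastive estimation with learned noise, Stein discrepancies, tempered Markov chain approximations of the likelihood, and Monte Carlo implementations of the DDSME.

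The answer rests on a decomposition. If the model is a mixture with label $A$ and its sufficient statistic is $F$, the Fisher information is

$$
\mathcal I=\operatorname{Var}F=\underbrace{\mathbb E\operatorname{Var}(F\mid A)}_{\text{within modes: }\mathcal I_{\rm W}}+\underbrace{\operatorname{Var}\mathbb E[F\mid A]}_{\text{between modes}}. \tag{1.1}
$$

When the parameter mainly moves mass between separated modes, $\mathcal I_{\rm W}$ is exponentially smaller than $\mathcal I$.

**Our contributions.**

1. We prove a Cramér–Rao bound for black-box estimators (Theorem 3.6). Over high-dimensional embeddings of any finite isotropic Gaussian mixture, their optimal asymptotic variance is exactly $1/\mathcal I_{\rm W}$, whereas the exact DDSME reaches $1/\mathcal I$. This holds even for two modes, each with good isoperimetry.
2. We show that the SME nearly attains this bound. In particular, the rate $\Delta/\mathtt C_{\rm IP}$ found for the SME in the two-component model is the optimal rate among all black-box estimators on its embeddings (Corollary 3.7).
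3. We quantify how evaluations can replace data (Theorem 3.8). For $1$-smooth potentials with Poincaré constant $\kappa$ in dimension $d\gtrsim\log N$, the minimax risk with $n$ observations and $N$ evaluations satisfies

$$
\min\Big\{1,\ \frac1n+\frac{\kappa}{N\log^2N}\Big\}\lesssim\text{risk}\lesssim\min\Big\{1,\ \frac\kappa n,\ \frac1n+\frac{d\kappa}N\Big\}. \tag{1.2}
$$

As a consequence, a black-box implementation of the DDSME can require exponentially many evaluations to retain its guarantee (Corollary 3.9).

**Further related work.** Earlier efficiency results concern particular estimators or families of them. Qin and Risteski (2024) treat generalized score matching, and Nagai and Yano (2026) characterize the efficient members of a class of scoring rules. Dennehy et al. (2026) study the recovery of mixture weights by estimators restricted to score information. Uehara et al. (2020) obtain full efficiency without normalizing constants by using a nonparametric density estimate. This is consistent with our results, since their dimension is fixed.

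On the computational side, Bresler et al. (2014) prove that recovering parameters from moments is hard, and Pabbaraju et al. (2023) prove hardness of first-order likelihood optimization. Neither result covers general estimators that see the sample. Query lower bounds for multimodal sampling (Ge et al., 2018; Zhou and Suzuki, 2026) hide the location of a mode. That is not available here, because the data show where the modes are. We hide their volumes instead, using the classical fact that a random regular graph looks like a tree to a local explorer (Goldreich and Ron, 2002). To our knowledge, neither the exact bound nor the tradeoff (1.2) was known.

The estimator that attains our bound combines three existing ideas: the proximal sampler (Lee et al., 2021; Chen et al., 2022), the exchangeable copies of Besag and Clifford (1989), and the ranking loss of Ma and Collins (2018).

**Organization of the paper.** Section 2 defines the models and estimators. Section 3 states a lower bound and three upper bounds, and derives the main theorems from them. Section 4 discusses their scope. The remaining proofs and the cited results are in the appendix.

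## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the Euclidean, operator and Frobenius norms, $[k]=\{1,\dots,k\}$, and $\varphi$ for the standard Gaussian density on $\mathbb R$. Total variation distance is abbreviated TV. The Poincaré constant $\mathtt C_{\rm P}(\mathbb Q)$ is the smallest $\kappa$ such that $\operatorname{Var}_{\mathbb Q}u\le\kappa\,\mathbb E_{\mathbb Q}|\nabla u|^2$ for all smooth $u$. For a finite measure, it refers to the normalized measure. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless a dependence is stated.

### 2.2 Statistical model

Given a potential $U:\mathbb R^d\to\mathbb R$ and a statistic $F:\mathbb R^d\to[-1,1]$, let $\mathbb P_\theta$ have density

$$
f_\theta(x)\propto\exp\{\theta F(x)-U(x)\},\qquad\theta\in\Theta=[-h,h],\quad 0<h\le1. \tag{EF}
$$

The Fisher information at zero is $\operatorname{Var}_0F$. The *within-mode information* of a decomposition $\mathbb P_0=\sum_a\tilde w_a\mathbb Q_a$ is $\sum_a\tilde w_a\operatorname{Var}_{\mathbb Q_a}F$.

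Our first class of potentials is built on a Gaussian mixture in $\mathbb R^{d_0}$,

$$
\sum_{a=1}^kw_a\,\mathcal N(y_a,\mathbb I_{d_0}),\qquad k\ge2,\quad w_a\ge\eta>0,\quad|y_a|\le\Delta, \tag{GM}
$$

together with a statistic $F$ on $\mathbb R^{d_0}$. We reserve $\mathcal I$ and $\mathcal I_{\rm W}$ for the quantities in (1.1) under (GM). We also set $\mathcal G=\mathbb E|\nabla F|^2$ under (GM). This is the curvature of the score matching loss, since the Fisher divergence from (GM) to its tilt by $e^{\theta F}$ equals $\theta^2\mathcal G$. The Gaussian Poincaré inequality gives $\mathcal I_{\rm W}\le\mathcal G$.

**Definition 2.1 (Embeddings).** For $\ell\ge2$, the class $\mathcal E(\ell,h)$ consists of the smooth potentials on $\mathbb R^d$, $d_0\le d\le\ell$, with the following properties. The statistic $F$ acts on the first $d_0$ coordinates.

1. $-\ell\,\mathbb I\preceq\nabla^2U\preceq(1+h)\mathbb I$ and $\mathbb E_0|X|^2\le\ell$.
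2. $\mathbb P_0$ is a mixture of $k$ components, each with Poincaré constant at most $\ell$.
3. The joint law of the label and the first $d_0$ coordinates is within TV distance $h$ of the corresponding law in (GM).

Our second class prescribes only smoothness and isoperimetry.

**Definition 2.2 (Isoperimetric class).** Let $F(x)=\tanh x_1$. The class $\mathcal M(d,\kappa)$ consists of the smooth potentials on $\mathbb R^d$ with $\|\nabla^2U\|\le1$, $\mathtt C_{\rm P}(\mathbb P_0)\le\kappa$ and $\operatorname{Var}_0F\ge1/8$.

The risk of an estimator on a class $\mathcal U$ of potentials is

$$
\mathcal R(\hat\theta;\mathcal U,h)=\sup_{U\in\mathcal U}\ \sup_{|\theta|\le h}\mathbb E_\theta(\hat\theta-\theta)^2 .
$$

### 2.3 Estimators

**Definition 2.3 (Black-box estimator).** A black-box estimator with budget $N$ is a measurable, possibly randomized procedure that receives $X_1,\dots,X_n$, $F$, $\Theta$ and the class of potentials. It queries at most $N$ adaptively chosen points $x$. Each query returns $U(x)$ and all derivatives of $U$ at $x$.

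With unlimited queries the likelihood could be computed, so the budget is the only restriction.

The following three estimators minimize the sample average of a contrast over $\Theta$.

**Definition 2.4 (SME and DDSME).** The SME uses

$$
m_{\rm SM}(\theta,x)=|\nabla\log f_\theta(x)|^2+2\operatorname{div}\nabla\log f_\theta(x).
$$

For the DDSME, let $\sigma_t^2=1-e^{-2t}$ and $X_t=e^{-t}X_0+\sigma_t\xi$ with $\xi\sim\mathcal N(0,\mathbb I)$. Let $f_{\theta,t}$ be the density of $X_t$ when $X_0\sim\mathbb P_\theta$. The DDSME with horizon $T$ uses

$$
m_{\rm DDSM}(\theta,x)=\int_0^T\mathbb E\Big[|\nabla\log f_{\theta,t}(X_t)|^2+\frac2{\sigma_t}\langle\nabla\log f_{\theta,t}(X_t),\xi\rangle\ \Big|\ X_0=x\Big]\,dt .
$$

The SME is a black-box estimator with budget $n$. The DDSME requires the noised scores $\nabla\log f_{\theta,t}$, which queries do not return.

Our third estimator replaces one long noising step by many short ones, each of which can be undone with a few queries. Suppose that $\|\nabla^2U\|\le L$ and set $s=1/(8Ld)$. Let $K$ be the Markov kernel that, from $x$, draws $y\sim\mathcal N(x,s\mathbb I)$ and then draws the next state from the density proportional to $\exp\{-U(\cdot)-|\cdot-y|^2/(2s)\}$.

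**Definition 2.5 (Resampling estimator).** Fix integers $J,R\ge1$. For each observation $X^0$, draw $H\sim K^R(X^0,\cdot)$, and then draw $X^1,\dots,X^J$ independently from $K^R(H,\cdot)$. The estimator $\hat\theta_{\rm RE}$ uses

$$
m_{\rm RE}(\theta,X^0,\dots,X^J)=-\theta F(X^0)+\log\sum_{j=0}^Je^{\theta F(X^j)}.
$$

The kernel $K$ is simulated by rejection sampling (Appendix B.2). If the budget runs out, the estimator returns $0$.

## 3 Main results

We first bound the risk of every black-box estimator from below, and then bound the risks of the three estimators from above. Both steps are non-asymptotic. Section 3.4 combines them.

### 3.1 Assumptions

**Assumption 3.1 (Regular, well-specified model).** The observations are i.i.d. from $\mathbb P_\theta$ for some $\theta\in\Theta$. The statistic $F$ is smooth and non-constant, with bounded derivatives. The potential $U$ is smooth with bounded Hessian, and $\mathbb P_0$ has a finite second moment.

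**Assumption 3.2 (Scale of the statistic).** For some $\tau>0$, we have $|\nabla F|\le\tau$ and $\|\nabla^2F\|_{\rm F}\le\tau|\nabla F|$.

Assumption 3.1 is in force throughout. Assumption 3.2 is used only for the SME. The statistic $\tanh(bx_1)$ satisfies it with $\tau=2b$.

### 3.2 The weakness of all black-box estimators

The next proposition is the core of the paper. It is proved in Appendix B.1.

**Proposition 3.3 (Lower bound).** Consider (GM) with a statistic $F$. There is a constant $C\ge2$, depending only on $\eta$, with the following property. Let

$$
N\ge C,\qquad h\in(0,1],\qquad\varepsilon\in[N^{-2},\eta/10],\qquad\ell=C(d_0+\Delta^2+\log N).
$$

Then there is a class $\mathcal H$ of smooth potentials on $\mathbb R^d$, with $d\le\ell$, each of which satisfies:

1. $-\ell\,\mathbb I\preceq\nabla^2U\preceq(1+1/N)\mathbb I$ and $\mathbb E_0|X|^2\le\ell$.
2. $\mathbb P_0$ is a mixture of $k$ components with Poincaré constants at most $\ell$, and $\mathtt C_{\rm P}(\mathbb P_0)\le\ell/\varepsilon$.
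3. The joint law of the label and the first $d_0$ coordinates is within TV distance $C(h+\varepsilon)$ of that in (GM).

Moreover, for every $n\le N$, every black-box estimator with budget $N$ has

$$
\mathcal R(\hat\theta;\mathcal H,h)\ge\frac1{e^{2h}n\,\mathcal I_{\rm W}+C\varepsilon N+\pi^2/h^2}-\frac{Ch^2}N. \tag{3.1}
$$

**Remark 3.4 (Mechanism).** The data reveal the masses of the modes under $\mathbb P_\theta$. To convert these into an estimate of $\theta$, one also needs their masses under $\mathbb P_0$. We shape each mode as a thickened expander graph, and choose its size to cancel the effect of $\theta$ on its mass. Expansion gives each mode good isoperimetry. The sizes are visible only through the frequency of bridges between the modes, and a query meets a bridge with probability of order $\varepsilon$. Thus (3.1) credits each observation with information $\mathcal I_{\rm W}$, and each query with information of order $\varepsilon$.

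### 3.3 Error bounds for the three estimators

The following bounds hold for general families (EF), with no Gaussian structure. They are proved in Appendix B.2.

**Proposition 3.5 (Upper bounds).** For every $\theta\in[-h,h]$ the following holds.

1. If $\nabla^2U\preceq L_+\mathbb I$ and Assumption 3.2 holds, then
$$
\mathbb E_\theta(\hat\theta_{\rm SM}-\theta)^2\le\frac{e^{7h}(L_++\tau^2)}{n\,\mathbb E_0|\nabla F|^2}.
$$

2. If the expression in parentheses is positive, then
$$
\mathbb E_\theta(\hat\theta_{\rm DDSM}-\theta)^2\le\frac{e^{12h}}n\Big(\operatorname{Var}_0F-\frac{\operatorname{tr}\operatorname{Cov}_0X}{e^{2T}-1}\Big)^{-1}.
$$

3. Suppose that $\|\nabla^2U\|\le L$, and that $\mathbb P_0$ has a decomposition with within-mode information $\mathcal W$ whose components have Poincaré constants at most $\kappa$. There is an absolute constant $C_1$ such that, with a budget $N\ge C_1nJR$,
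$$
\mathbb E_\theta(\hat\theta_{\rm RE}-\theta)^2\le\frac{e^{13h}}{n\mathcal W}\Big(1+\frac1J\Big)\Big(1+\sqrt{\frac{1+8Ld\kappa}{2R}}\Big)^2 .
$$

The resampling estimator does not need to know the decomposition in item 3.

### 3.4 The information bound and the price of isoperimetry

Our first main result answers Question 1.

**Theorem 3.6 (Cramér–Rao bound for black-box estimators).** Fix (GM) and $F$. Let $h_n\to0$, $nh_n^2\to\infty$, $N_n\ge n$ and $\ell_n/\log N_n\to\infty$. Write $\mathcal R_n(\hat\theta)=\mathcal R(\hat\theta;\mathcal E(\ell_n,h_n),h_n)$.

1. Every sequence of black-box estimators with budgets $N_n$ satisfies
$$
\liminf_{n\to\infty}n\mathcal R_n(\hat\theta)\ge\frac1{\mathcal I_{\rm W}}.
$$

2. If also $N_n/(n\ell_n^3)\to\infty$, then the resampling estimator with budget $N_n$ and suitable $J,R$ satisfies $n\mathcal R_n(\hat\theta_{\rm RE})\to1/\mathcal I_{\rm W}$.

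3. Under Assumption 3.2,
$$
\limsup_{n\to\infty}n\mathcal R_n(\hat\theta_{\rm SM})\le\frac{1+\tau^2}{\mathcal G}\le\frac{1+\tau^2}{\mathcal I_{\rm W}}.
$$

4. If $T_n-\frac12\log\ell_n\to\infty$, then $\limsup_n n\mathcal R_n(\hat\theta_{\rm DDSM})\le1/\mathcal I$.

*Proof.* For item 1, fix $b>0$ and apply Proposition 3.3 with $h=b/\sqrt n$ and $\varepsilon=N_n^{-2}$. For large $n$ we have $h\le h_n$ and $\mathcal H\subseteq\mathcal E(\ell_n,h_n)$. By (3.1), the limit inferior is at least $1/(\mathcal I_{\rm W}+\pi^2/b^2)$. Now let $b\to\infty$.

For the other items, note that a within-mode information is the minimum of $\mathbb E(F-c_A)^2$ over $c\in[-1,1]^k$. On $\mathcal E(\ell_n,h_n)$ it therefore differs from $\mathcal I_{\rm W}$ by at most $4h_n$. In the same way, $\operatorname{Var}_0F\to\mathcal I$ and $\mathbb E_0|\nabla F|^2\to\mathcal G$ uniformly on the class. Items 3 and 4 now follow from Proposition 3.5.

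For item 2, use Proposition 3.5 with $L=\kappa=\ell_n$ and

$$
J=\big\lfloor(N_n/(n\ell_n^3))^{1/2}\big\rfloor,\qquad R=\big\lfloor N_n/(C_1nJ)\big\rfloor .
$$

Then $J\to\infty$ and $R/\ell_n^3\to\infty$, so the upper bound matches item 1. ∎

For example, take $\ell_n=n$. A budget of $n^5$ attains $1/\mathcal I_{\rm W}$, and no budget $e^{o(n)}$ improves on it. When $\tau$ is small, the SME comes within the factor $1+\tau^2$ of this bound with one query per observation.

Next we specialize to the mixture $\frac12\mathcal N(\Delta,1)+\frac12\mathcal N(-\Delta,1)$ of Lütke Schwienhorst et al. (2026). The derivative of its log-density with respect to the mixture weight is $2\tanh(\Delta x)$. Hence (EF) with $F(x)=\tanh(\Delta x)$ is the exponential family tangent to their model.

**Corollary 3.7 (Two Gaussian components).** Let $\Delta\ge2$ and $\mathtt C_{\rm IP}=2\varphi(\Delta)$. For this mixture and statistic, the lower bound for all black-box estimators and the upper bound for the SME satisfy

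$$
\frac1{\mathcal I_{\rm W}}\asymp\frac{1+\tau^2}{\mathcal G}\asymp\frac\Delta{\mathtt C_{\rm IP}},\qquad\text{whereas}\qquad\frac1{\mathcal I}\le1.1 .
$$

*Proof.* The mixture density is $\varphi(\Delta)e^{-x^2/2}\cosh(\Delta x)$. With labels $A=\pm1$ we have $F=\mathbb E[A\mid X]$. Therefore

$$
\mathcal I_{\rm W}\le\mathbb E(F-A)^2=1-\mathcal I=\varphi(\Delta)\int e^{-x^2/2}\operatorname{sech}(\Delta x)\,dx\le\frac{\pi\varphi(\Delta)}\Delta<0.09 .
$$

Also $\tau=2\Delta$ and $\mathcal G=\Delta^2\varphi(\Delta)\int e^{-x^2/2}\operatorname{sech}^3(\Delta x)\,dx\gtrsim\Delta\varphi(\Delta)$. Finally, items 1 and 3 of Theorem 3.6 give $1/\mathcal I_{\rm W}\le(1+\tau^2)/\mathcal G$. ∎

Our second main result answers Question 2.

**Theorem 3.8 (Observations versus evaluations).** There is an absolute constant $C$ such that, for all $N\ge n\ge2$, $\kappa\ge1$ and $d\ge C\log N$,

$$
\min\Big\{1,\ \frac1n+\frac\kappa{N\log^2N}\Big\}\lesssim\inf_{\hat\theta}\mathcal R(\hat\theta;\mathcal M(d,\kappa),1)\lesssim\min\Big\{1,\ \frac\kappa n,\ \frac1n+\frac{d\kappa}N\Big\}.
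$$

The infimum is over black-box estimators with budget $N$. The SME has risk $\lesssim\min\{1,\kappa/n\}$, so it is optimal up to $O(\log^2n)$ when $N\asymp n$. The exact DDSME with $e^{2T}\ge1+16d\kappa$ has risk $\lesssim1/n$.

*Proof.* We start with the upper bounds. On $\mathcal M(d,\kappa)$ the Poincaré inequality gives $\mathbb E_0|\nabla F|^2\ge1/(8\kappa)$ and $\operatorname{tr}\operatorname{Cov}_0X\le d\kappa$. The claims about the SME and the DDSME follow from Proposition 3.5. If $N\ge C_1n$, item 3 of that proposition with one component, $J=1$ and $R=\lfloor N/(C_1n)\rfloor$ gives risk $\lesssim1/n+d\kappa/N$. If $N<C_1n$, the SME already achieves this.

For the lower bound, the potential $|x|^2/2$ belongs to the class, because $\mathbb P(|\xi_1|\ge1)\tanh^2(1)>1/8$. Its Fisher information is at most one for every $\theta$. Lemma C.2 therefore gives risk at least $1/(n+\pi^2)$. This also settles the case of bounded $N$, so assume that $N$ is large.

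Apply Proposition 3.3 to $\frac12\mathcal N(\Delta,1)+\frac12\mathcal N(-\Delta,1)$ with $\Delta^2=8\log(8N)$. Then $\Delta^2\le\ell\lesssim\log N$. Choose $F(x)=\tanh(\sqrt\ell\,x)$. Splitting at $X=\Delta/2$ for $X\sim\mathcal N(\Delta,1)$ gives

$$
\mathcal I_{\rm W}\le\mathbb E(1-F(X))^2\le4e^{-\Delta^2/8}+4e^{-2\Delta^2}\le\frac1N,\qquad\mathcal I\ge\frac12 .
$$

Let $c_0$ be a small absolute constant. If $\ell^2/\kappa>c_0$, then $\kappa/(N\log^2N)\lesssim1/n$ and we are done. Otherwise set

$$
\varepsilon=\max\{\ell^2/\kappa,\,1/N\}\le c_0,\qquad h=c_0/\sqrt{\varepsilon N}\le c_0 .
$$

By item 3 of Proposition 3.3, $\operatorname{Var}_0F\ge1/8$ on $\mathcal H$ when $c_0$ is small enough.

Replace each $U\in\mathcal H$ by $U(\cdot/\sqrt\ell)$, and append independent standard Gaussian coordinates to reach dimension $d$. The statistic becomes $\tanh x_1$, the Hessian has norm at most one, and the Poincaré constant is at most $\ell^2/\varepsilon\le\kappa$. So the new potentials lie in $\mathcal M(d,\kappa)$. An estimator for them yields an estimator for $\mathcal H$ with the same budget. Since $n\mathcal I_{\rm W}\le1\le\varepsilon N$, inequality (3.1) gives risk

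$$
\gtrsim\frac1{\varepsilon N}=\min\Big\{1,\frac\kappa{N\ell^2}\Big\}.\qquad∎
$$

**Corollary 3.9 (Exponential cost of implementing the DDSME).** There are absolute constants $c,C>0$ such that, for every $d\ge C$, some class of $1$-smooth potentials on $\mathbb R^d$ has the following properties for $F=\tanh x_1$ and $h=1$.

1. Each $\mathbb P_0$ is a mixture of two components with Poincaré constants at most $d^2$.
2. The DDSME with $T\ge\log d+C$ has risk at most $C/n$.
3. Every black-box estimator with $n\le N\le e^{cd}$ has risk at least $c$.

*Proof.* Use the class from the preceding proof with $N=\lfloor e^{cd}\rfloor$ and $\kappa=N\ell^2$, where $c$ is so small that $\ell\le d$. Its members satisfy $\operatorname{tr}\operatorname{Cov}_0X\le d^2+d$, so Proposition 3.5 gives item 2. ∎

## 4 Discussion

The Fisher information of a multimodal model has two parts with very different costs. The within-mode part is available after polynomially many evaluations. For slowly varying statistics on embedded Gaussian mixtures, the SME already collects almost all of it. The between-mode part costs, in the worst case, about $\kappa$ evaluations per observation. The DDSME obtains this part through the noised scores it is given, and no choice of loss or sampler obtains it more cheaply on all models.

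This does not conflict with the success of diffusion models as generators. They fit noised scores directly to data, and never have to match them to a prescribed unnormalized density.

Our lower bounds are worst-case statements about evaluation access. They do not apply in a fixed low dimension, or to methods that exploit a formula for $U$. We have treated one parameter and a bounded statistic. For $N\gg n$, the two sides of Theorem 3.8 can differ by a factor $d\log^2N$. This is polylogarithmic when $d\asymp\log N$, and the correct dependence on larger dimensions remains open.

## References

- Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
- Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika* 76.
- Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
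- Bresler, G., Gamarnik, D. and Shah, D. (2014). Hardness of parameter estimation in graphical models. arXiv:1409.3836.
- Chen, Y., Chewi, S., Salim, A. and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.
- Chewi, S., Kalavasis, A., Mehrotra, A. and Montasser, O. (2025). DDPM score matching and distribution learning. arXiv:2504.05161.
- Dennehy, A., Muthukumar, R., Willett, R. and Chandramoorthy, N. (2026). Diffusion models recover accurate mixture weights despite score function insensitivity. arXiv:2607.15485.
- Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195.
- Ge, R., Lee, H. and Risteski, A. (2018). Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. *NeurIPS*.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
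- Goldreich, O. and Ron, D. (2002). Property testing in bounded degree graphs. *Algorithmica* 32.
- Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *JMLR* 6.
- Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. *ICLR*.
- Lee, Y. T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.
- Lütke Schwienhorst, B., Klein, N. and Lederer, J. (2026). Diffusion-based denoising beats vanilla score matching in parameter estimation: a theoretical explanation. arXiv:2605.22950.
- Ma, Z. and Collins, M. (2018). Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency. *EMNLP*.
- Nagai, M. and Yano, K. (2026). A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510.
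- Pabbaraju, C., Rohatgi, D., Sevekari, A., Lee, H., Moitra, A. and Risteski, A. (2023). Provable benefits of score matching. arXiv:2306.01993.
- Qin, Y. and Risteski, A. (2024). Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. *COLT*.
- Uehara, M., Kanamori, T., Takenouchi, T. and Matsuda, T. (2020). A unified statistically efficient estimation framework for unnormalized models. *AISTATS*.
- Wenliang, L. K. and Kanagawa, H. (2021). Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087.
- Zhou, H. and Suzuki, T. (2026). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

## Appendix A: M-estimation

In this appendix and in Appendix B.2, primes on a contrast denote derivatives with respect to the parameter.

**Lemma A.1 (Convex contrasts).** Let $W_1,\dots,W_n$ be i.i.d. copies of $W$. Let $\hat\theta$ minimize $\bar m=n^{-1}\sum_im(\cdot,W_i)$ over $[-h,h]$, and fix $\theta\in[-h,h]$. Suppose that

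- $m''(\vartheta,W)\ge\Gamma(W)$ for all $\vartheta\in[-h,h]$, where $0\le\Gamma\le b^2$ and $\gamma=\mathbb E\Gamma>0$;
- $\mathbb Em'(\theta,W)=0$ and $\mathbb Em'(\theta,W)^2\le\rho\gamma$.

Then $\mathbb E(\hat\theta-\theta)^2\le(\sqrt\rho+2hb)^2/(n\gamma)$.

*Proof.* Optimality gives $\bar m'(\hat\theta)(\hat\theta-\theta)\le0$. With $\bar\Gamma=n^{-1}\sum_i\Gamma(W_i)$, it follows that $\bar\Gamma|\hat\theta-\theta|\le|\bar m'(\theta)|$. Hence

$$
\gamma|\hat\theta-\theta|\le|\bar m'(\theta)|+2h|\bar\Gamma-\gamma| .
$$

The two terms on the right have $L^2$ norms at most $\sqrt{\rho\gamma/n}$ and $2hb\sqrt{\gamma/n}$. ∎

Tilting a probability measure by $e^{\vartheta F}$ with $|\vartheta|\le h$ multiplies its density by a factor in $[e^{-2h},e^{2h}]$. Expectations of nonnegative functions, and hence variances, change by at most this factor.

**Corollary A.2 (Contrasts of likelihood type).** Suppose that $W$ is generated from $X\sim\mathbb P_\theta$ by a kernel that does not depend on $\theta$. Assume that $0\le m''\le1$, that $m''(\vartheta,W)$ is within a factor $e^{2h}$ of $m''(0,W)$ for all $\vartheta\in[-h,h]$, and that

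$$
\mathbb E_\theta m'(\theta,W)=0,\qquad\mathbb E_\theta m'(\theta,W)^2\le\mathbb E_\theta m''(\theta,W).
$$

Then $\mathbb E_\theta(\hat\theta-\theta)^2\le e^{12h}/\{n\,\mathbb E_0m''(0,W)\}$.

*Proof.* Apply Lemma A.1 with $\Gamma=e^{-2h}m''(0,\cdot)$, $b=1$ and $\rho=e^{4h}$. We have $\gamma\ge e^{-4h}\mathbb E_0m''(0,W)$ and $e^{2h}+2h\le e^{4h}$. ∎

## Appendix B: Omitted proofs

### B.1 Proof of Proposition 3.3

In this proof, implied constants depend only on $\eta$, and $N$ is large in terms of $\eta$. Note that $k\le1/\eta$.

**Step 1: Construction.** Set

$$
M=N^6,\quad B=\lceil\varepsilon M\rceil,\quad D=\lceil3000\log N\rceil,\quad d=d_0+D,\quad r^2=25600\,d+\Delta^2 .
$$

Write points of $\mathbb R^d$ as $x=(x',z)\in\mathbb R^{d_0}\times\mathbb R^D$. For each $\theta\in[-h,h]$ we define a random potential. Put

$$
Z_a(\theta)=\mathbb E_{\mathcal N(y_a,\mathbb I)}e^{\theta F},\qquad M_a=\lceil Mw_a/Z_a(\theta)\rceil,\qquad V_a=\{a\}\times[M_a].
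$$

Then $M_a\asymp M$ and $N^4\le B\le M_a$. We call $V_a$ a *cluster*, and build a graph on the union of the clusters with two kinds of edges.

- For each $a$, take independent uniform permutations $\pi_{a,1},\pi_{a,2}$ of $V_a$. The $2M_a$ *inner edges* of cluster $a$ run from $v$ to $\pi_{a,j}(v)$.
- For $a\ge2$ and $i\le B$, a *bridge* of cluster $a$ runs from $(a,i)$ to $(1,i)$. For $i\le B$, the vertices $(1,i),\dots,(k,i)$ form a *junction*.

Place $v\in V_a$ at $x_v=(y_a,z_v)$, where the $z_v$ are independent and uniform on the sphere of radius $4r$ in $\mathbb R^D$. In each cluster choose a uniform vertex as root, and call its position $o_a$.

For an edge $e$ from $v$ to $w$, let $\nu_e$ be the law of $(1-t)x_v+tx_w$ with $t$ uniform on $[0,1]$. Set

$$
\mu_a=\delta_{o_a}+\sum_{e\text{ of cluster }a}\nu_e,\qquad\mu=\sum_a\mu_a .
$$

The total mass of $\mu$ is $O(M)$. All positions have norm at most $\sqrt{17}\,r$, so the support of $\mu$ has diameter at most $9r$.

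Fix a smooth, nonincreasing, log-concave function $\chi$ that equals $1$ on $(-\infty,3/4]$ and $0$ on $[1,\infty)$. One obtains it by convolving $\mathbf 1_{(-\infty,7/8]}$ with a log-concave mollifier. Define a bump and $k$ backgrounds by

$$
\beta(x)=e^{-|x|^2/2}\chi(|x|/r),\qquad b_a(x)=\exp\{-r^2/8-8d|x-o_a|^2/r^2\}.
$$

Finally, set

$$
g_a=\mu_a*\beta+b_a,\qquad g=\sum_ag_a,\qquad U=-\log g .
$$

The components of $\mathbb P_0$ are the normalized $g_a$. Let $\mathcal H$ consist of all potentials that arise in this way, for some $\theta$, from permutations satisfying (C.1) in every cluster. By Lemma C.1, $U\in\mathcal H$ with probability $1-O(1/M)$.

**Step 2: Smoothness.** Write $g=\int\psi_\omega\,d\omega$, where $\psi_\omega$ runs through the bumps $\beta(\cdot-c)$, weighted by $\mu(dc)$, and the $k$ backgrounds. Fix $x$. For a bump, set $(\gamma_\omega,\lambda_\omega)=(c-x,\,1)$. For $b_a$, set $(\gamma_\omega,\lambda_\omega)=(16d(o_a-x)/r^2,\ 16d/r^2)$. Then

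$$
\nabla\psi_\omega=\gamma_\omega\psi_\omega,\qquad\nabla^2\psi_\omega=(\gamma_\omega\gamma_\omega^\top-\lambda_\omega\mathbb I)\psi_\omega,
$$

apart from terms containing derivatives of $\chi$. Those terms have norm $O(e^{-9r^2/32})$. They vanish unless $x$ lies in the set $S$ of points within distance $r$ of the support of $\mu$.

On $S$ we have $g\ge b_1\ge e^{-r^2/8-800d}\ge e^{-5r^2/32}$. The mass of $\mu$ is at most $e^{r^2/32}$. So the extra terms sum to $O(e^{-3r^2/32})\,g(x)$.

On $S$, every $\gamma_\omega$ with $\psi_\omega(x)>0$ has norm at most $r$. Off $S$ only backgrounds contribute, and their $\gamma_\omega$ are within distance $r$ of each other. Averaging over $\omega$ with weights $\psi_\omega(x)/g(x)$ gives

$$
\nabla^2U(x)=\mathbb E[\lambda_\omega]\,\mathbb I-\operatorname{Cov}(\gamma_\omega)+O(re^{-3r^2/32}).
$$

Since $0\le\lambda_\omega\le1$, we obtain $-2r^2\mathbb I\preceq\nabla^2U\preceq(1+1/N)\mathbb I$. Also $\mathbb E_0|X|^2\lesssim r^2$. This proves item 1.

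**Step 3: Poincaré constants.** Let $u$ be smooth, and let $\bar u_a$ be the average of $u(x_v)$ over $V_a$. Any two values of $u$ on an edge $e$ have squared difference at most $81r^2\int|\nabla u|^2d\nu_e$. By (C.1),

$$
\sum_{v\in V_a}(u(x_v)-\bar u_a)^2\lesssim r^2\int|\nabla u|^2d\mu_a. \tag{B.1}
$$

Every edge of cluster $a$ starts in $V_a$, and at most three edges start at any vertex. Comparing $u$ on each edge with its value at the start gives

$$
\int(u-\bar u_a)^2d\mu_a\lesssim r^2\int|\nabla u|^2d\mu_a .
$$

For $a\ge2$ and $i\le B$, split $\bar u_a-\bar u_1$ into three differences through $u(x_{(a,i)})$ and $u(x_{(1,i)})$. Square, sum over $i$, and use (B.1). This gives $B(\bar u_a-\bar u_1)^2\lesssim r^2\int|\nabla u|^2d\mu$. Since $M/B\le1/\varepsilon$, we conclude that

$$
\mathtt C_{\rm P}(\mu_a)\lesssim r^2,\qquad\mathtt C_{\rm P}(\mu)\lesssim r^2/\varepsilon .
$$

By Lemma C.4, $\mathtt C_{\rm P}(\beta)\le1$. Poincaré constants are subadditive under convolution, by the law of total variance. So the same bounds hold for $\mu_a*\beta$ and $\mu*\beta$.

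It remains to add the backgrounds. After normalization, $b_a$ is $\mathcal N(o_a,r^2\mathbb I/(16d))$. By Markov's inequality, the ball of radius $r/2$ around $o_a$ carries at least $3/4$ of its mass. On that ball, $b_a\le\beta(\cdot-o_a)\le\mu_a*\beta$.

Let $\tilde u$ be the mean of $u$ under the normalized $b_a$. For every constant $c$, restricting to the ball gives

$$
(\tilde u-c)^2\int b_a\le\frac83\int(u-\tilde u)^2b_a+\frac83\int(u-c)^2(\mu_a*\beta).
$$

The Gaussian Poincaré inequality then yields

$$
\int(u-c)^2b_a\le r^2\int|\nabla u|^2b_a+\frac83\int(u-c)^2(\mu_a*\beta).
$$

Taking $c$ to be the mean of $u$ under $\mu_a*\beta$ gives $\mathtt C_{\rm P}(g_a)\lesssim r^2$. Taking the mean under $\mu*\beta$ and summing over $a$ gives $\mathtt C_{\rm P}(g)\lesssim r^2/\varepsilon$. This proves item 2.

**Step 4: The law of an observation.** Measure mass in units of $\int\beta$. Each edge and each root has mass one. By the ball estimate in Step 3, each background has mass at most $4/3$. By Lemma C.4, the normalized $\beta$ is within TV distance $e^{-r^2/8}\le1/M$ of $\mathcal N(0,\mathbb I)$.

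The inner edges of cluster $a$ lie in $\{x'=y_a\}$ and have mass $2M_a=2Mw_a(1+O(h))+O(1)$. Everything else has mass $O(\varepsilon M)$. This proves item 3.

Now draw an observation from $\mathbb P_\theta$, with the same $\theta$ as in the construction. It comes from a root or a background with probability $O(1/M)$. Otherwise it equals $(1-t)x_v+tx_w+\xi$ for some edge from $v$ to $w$. Its *descriptor* consists of the kind of that edge, its cluster $a$, and $(t,\xi)$. The descriptor has density proportional to

$$
2M_a\,e^{\theta F(y_a+\xi')}\beta(\xi)\quad\text{(inner)},\qquad B\,e^{\theta F((1-t)y_a+ty_1+\xi')}\beta(\xi)\quad\text{(bridge)}.
$$

This law does not depend on the permutations or the positions. Given the descriptor, the edge is uniform among those of its kind and cluster.

Let $\mathbb D_\theta$ be the descriptor law obtained on replacing $M_a$ by $Mw_a/Z_a(\theta)$, $B$ by $\varepsilon M$, and $\beta(\xi)$ by $e^{-|\xi|^2/2}$. At a total cost of $O(n/M)$ in TV distance, we may assume that all $n$ observations come from edges and have i.i.d. descriptors with law $\mathbb D_\theta$.

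**Step 5: A local exploration answers all queries.** We reveal the graph gradually. A *draw* reveals a random vertex and its position, after which that vertex is *known*. If it belongs to a junction, the whole junction becomes known and its bridges are revealed. Run the estimator as follows.

1. Draw the roots.
2. For each observation with an inner descriptor in cluster $a$, draw a uniform $v\in V_a$. Then choose $j\in\{1,2\}$ uniformly and draw $\pi_{a,j}(v)$, which reveals that edge. For a bridge descriptor, draw a uniform junction. Together with the descriptors, these draws determine the observations.
3. When the estimator queries $(x',z)$, look for the earliest known vertex $v$ with $|z_v-z|\le2r$. If there is one, reveal its remaining inner edges by drawing the missing values among $\pi_{a,j}^{\pm1}(v)$. Then answer with the potential computed from the backgrounds, the roots and the revealed edges only.
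4. After the estimator stops, draw the remaining inner edges at all vertices known at that time. This phase serves only the analysis.

Phases 1–3 use at most $k+2n+4N\le7N$ draws. Including phase 4, there are $O(N)$ draws and $O(N)$ known vertices. Put $q=e^{-D/200}\le N^{-15}$. We bound the probabilities of three bad events.

*(i) A draw returns a known vertex.* Given the past, a draw from $V_a$ is uniform on a set containing all unknown vertices of $V_a$. A junction draw is uniform on $B$ junctions. So this event has probability $O(N^2/B)=O(N^{-2})$.

*(ii) Two distinct vertices satisfy $|z_v-z_w|\le4r$.* The normalized inner product of such a pair is at least $1/2$. By Lemma C.4, this event has probability $O(M^2q)=O(N^{-3})$.

*(iii) A query hits a hidden edge.* This means that, when a query $(x',z)$ is answered, some edge has an unknown endpoint, has no known endpoint $v$ with $|z_v-z|\le2r$, and has a projection to $\mathbb R^D$ that passes within distance $r$ of $z$.

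To bound (iii), condition on the permutations and on the run so far. The positions of unknown vertices are still independent and uniform. Consider an edge with endpoints $v,w$, where $w$ is unknown.

If $v$ is also unknown, then $|z_v-z|\le2r$ forces $z\ne0$ and $\langle z_v,z/|z|\rangle\ge\sqrt{12}\,r$. This has probability at most $q$, which also handles loops.

So suppose that $v\ne w$ and $|z_v-z|>2r$. Condition on $z_v$, and let $\mathbf e=(z-z_v)/|z-z_v|$. For the segment to pass within distance $r$ of $z$, the cosine of the angle between $z_w-z_v$ and $\mathbf e$ must be at least $\sqrt3/2$. Outside an event of probability $2q$, both $\langle z_w,\mathbf e\rangle\le0.1\cdot4r$ and $\langle z_w,z_v\rangle\le0.1\cdot(4r)^2$. In that case the cosine is at most $1.1/\sqrt{1.8}<\sqrt3/2$.

A union bound over queries and edges shows that (iii) has probability $O(NMq)=O(N^{-8})$.

Outside the three bad events, every answer is correct. To see this, consider an edge that is unrevealed when a query is answered.

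- It has an unknown endpoint. Otherwise it would be an inner edge between known vertices, and revealing it later would cause (i).
- It has no known endpoint within distance $2r$ of $z$. Since (ii) fails, at most one vertex is that close. If that vertex is known, all its edges have been revealed.

Since (iii) fails, the edge is farther than $r$ from the query. It therefore contributes nothing to $g$ in a neighborhood of the query. We conclude that the exploration reproduces the true run of the estimator with probability $1-O(N^{-2})$.

**Step 6: Reduction to a parametric experiment.** Let $p_a(\theta)=\varepsilon Z_a(\theta)/w_a$, which is at most $e/10$. Given the past, a draw from $V_a$ returns a vertex of a new junction with probability $p_a(\theta)+O(N/B)$. It returns a new vertex outside all junctions with probability $1-p_a(\theta)+O(N/B)$.

Consider the experiment that consists of

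- $n$ independent descriptors with law $\mathbb D_\theta$, and
- independent variables $\zeta_{a,i}\sim\text{Bernoulli}(p_a(\theta))$ for $a\in[k]$ and $i\in[7N]$.

From these data we imitate phases 1–3. Every draw creates new vertices with fresh uniform positions. The $i$-th draw from $V_a$ creates a junction exactly when $\zeta_{a,i}=1$, and each bridge observation creates a junction. The imitation uses no further knowledge of $\theta$.

Coupling the draws one at a time, the imitation agrees with the exploration except with probability $O(N^2/B)$. Together with Steps 4 and 5, this proves the following. There is a randomized estimator in the parametric experiment whose output is, for every $\theta$, within TV distance $O(1/N)$ of the output of $\hat\theta$ on the random potential.

**Step 7: Information in the experiment.** Up to a common factor, the inner descriptors of cluster $a$ have unnormalized mass $2w_a$ under $\mathbb D_\theta$, and the bridge descriptors have mass $O(\varepsilon)$.

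On inner descriptors, the $\theta$-derivative of the unnormalized log-density is $F-Z_a'(\theta)/Z_a(\theta)$. This is $F$ centered under the tilted component $a$. On bridge descriptors the derivative is bounded by one. The Fisher information of $\mathbb D_\theta$ is the variance of this derivative, so it is at most $e^{2h}\mathcal I_{\rm W}+O(\varepsilon)$.

Since $|p_a'|\le p_a$, each $\zeta_{a,i}$ has Fisher information $p_a'^2/\{p_a(1-p_a)\}\le2p_a=O(\varepsilon)$. The whole experiment therefore has information at most

$$
e^{2h}n\,\mathcal I_{\rm W}+O(\varepsilon N).
$$

We may clip $\hat\theta$ to $[-h,h]$, so that its loss is at most $4h^2$. Draw $\theta$ from the prior of Lemma C.2, and then draw the potential. By Step 6 and Lemma C.2, the average risk of $\hat\theta$ is at least

$$
\{e^{2h}n\,\mathcal I_{\rm W}+O(\varepsilon N)+\pi^2/h^2\}^{-1}-O(h^2/N).
$$

By Step 1, it is at most $\mathcal R(\hat\theta;\mathcal H,h)+O(h^2/M)$. This proves (3.1). ∎

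### B.2 Proof of Proposition 3.5

We first record a consequence of smoothness. If $\|\nabla^2U\|\le L$, then $U(x-v)\le U(x)-\langle v,\nabla U(x)\rangle+L|v|^2/2$. Exponentiating and integrating over $x$ gives

$$
\mathbb E_0e^{\langle v,\nabla U(X)\rangle}\le e^{L|v|^2/2}\qquad\text{for all }v\in\mathbb R^d. \tag{B.2}
$$

**1. The SME.** Let $m=m_{\rm SM}/2$ and $V=U-\theta F$. Then

$$
m'(\theta,\cdot)=\operatorname{div}\nabla F-\langle\nabla V,\nabla F\rangle,\qquad m''=|\nabla F|^2 .
$$

Integration by parts is justified by Assumption 3.1 and (B.2). It gives $\mathbb E_\theta m'=0$ and the integrated Bochner identity

$$
\mathbb E_\theta(m')^2=\mathbb E_\theta\big[\|\nabla^2F\|_{\rm F}^2+\langle\nabla F,\nabla^2V\,\nabla F\rangle\big]\le\{L_++(1+h)\tau^2\}\,\mathbb E_\theta|\nabla F|^2 .
$$

Apply Lemma A.1 with $\Gamma=|\nabla F|^2$, $b=\tau$ and $\rho=L_++(1+h)\tau^2$. The claim follows from $\gamma\ge e^{-2h}\mathbb E_0|\nabla F|^2$ and $(\sqrt\rho+2h\tau)^2\le e^{5h}(L_++\tau^2)$.

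**2. The DDSME.** Let $\Lambda(\theta,y)=\log\mathbb E_0[e^{\theta F(X_0)}\mid X_T=y]$. In Lemma C.3 the normalizing constants of $f_\theta$ and $f_{\theta,T}$ cancel. Up to a term that does not depend on $\theta$,

$$
m_{\rm DDSM}(\theta,x)=-\theta F(x)+\mathbb E[\Lambda(\theta,X_T)\mid X_0=x].
$$

Its derivatives are

$$
m'=-\mathbb E\big[F(X_0)-\mathbb E_\theta[F\mid X_T]\ \big|\ X_0=x\big],\qquad m''=\mathbb E\big[\operatorname{Var}_\theta(F\mid X_T)\ \big|\ X_0=x\big].
$$

Given $X_T$, the law of $X_0$ under $\mathbb P_\theta$ is the tilt by $e^{\theta F}$ of its law under $\mathbb P_0$. This fact and Jensen's inequality verify the hypotheses of Corollary A.2.

It remains to bound $\mathbb E_0m''(0,X_0)=\operatorname{Var}_0F-\operatorname{Var}_0\mathbb E_0[F\mid X_T]$. By Pinsker's inequality, the subtracted term is at most twice the mutual information of $X_0$ and $X_T$. That mutual information is at most the average Kullback–Leibler divergence from $\mathcal N(e^{-T}X_0,\sigma_T^2\mathbb I)$ to $\mathcal N(e^{-T}\mathbb E_0X,\sigma_T^2\mathbb I)$. This average equals $\operatorname{tr}\operatorname{Cov}_0X/\{2(e^{2T}-1)\}$, which proves the claim.

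**3. The resampling estimator.** We ignore the budget until Step 3.

**Step 1: Conditional likelihood.** Let $X\sim\mathbb P_0$ and $Y=X+\sqrt s\,\xi$. Then $Ku=\mathbb E[\mathbb E[u(X)\mid Y]\mid X]$. So $K$ is self-adjoint on $L^2(\mathbb P_0)$, with spectrum in $[0,1]$, and

$$
\langle u,(1-K)u\rangle=\mathbb E_0\operatorname{Var}(u(X)\mid Y).
$$

By reversibility, $X^0,\dots,X^J$ are i.i.d. given $H$ when $\theta=0$. For general $\theta$, this exchangeable law is tilted by $e^{\theta F(X^0)}$. Given the unordered tuple, each of its points $x$ is therefore the observation with probability proportional to $e^{\theta F(x)}$.

Thus $m_{\rm RE}$ is a negative conditional log-likelihood, and $m_{\rm RE}''$ is the variance of $F$ under these weights. Corollary A.2 applies, with

$$
\mathbb E_0m_{\rm RE}''(0,\cdot)=\frac J{J+1}\mathcal V,\qquad\mathcal V=\mathbb E_0\operatorname{Var}(F(X^0)\mid H)=\langle F,(1-K^{2R})F\rangle .
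$$

**Step 2: Comparison of $\mathcal V$ and $\mathcal W$.** We use the Poincaré contraction of the proximal sampler (Chen et al., 2022) within each component, and include its short proof.

Let $X\sim\mathbb Q_a$, and for bounded $\psi$ put $\bar\psi(x)=\mathbb E\psi(x+\sqrt s\,\xi)$. Then $\sqrt s\,\nabla\bar\psi(x)=\mathbb E[\psi(x+\sqrt s\,\xi)\,\xi]$. Bessel's inequality gives $s|\nabla\bar\psi(x)|^2\le\operatorname{Var}(\psi(Y)\mid X=x)$. With the Poincaré inequality, this yields

$$
\operatorname{Var}\psi(Y)\ge(1+s/\kappa)\operatorname{Var}\bar\psi(X).
$$

So conditional expectation given $X$ has squared norm at most $\kappa/(\kappa+s)$ on centered functions of $Y$. Its adjoint has the same norm. This means that $\operatorname{Var}u(X)\le(1+\kappa/s)\,\mathbb E\operatorname{Var}(u(X)\mid Y)$ under $\mathbb Q_a$.

Conditioning on the label can only reduce the expected conditional variance. Summing over the components therefore gives

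$$
\|u\|_{\rm W}^2:=\sum_a\tilde w_a\operatorname{Var}_{\mathbb Q_a}u\le(1+\kappa/s)\langle u,(1-K)u\rangle .
$$

The seminorm $\|\cdot\|_{\rm W}$ is also bounded by the $L^2(\mathbb P_0)$ norm. For $\lambda\in[0,1]$ we have $(1-\lambda^R)^2\le1-\lambda^{2R}$ and $2R\lambda^{2R}(1-\lambda)\le1-\lambda^{2R}$. The spectral theorem now gives

$$
\sqrt{\mathcal W}\le\|F-K^RF\|_{L^2}+\|K^RF\|_{\rm W}\le\sqrt{\mathcal V}\,\Big(1+\sqrt{\frac{1+\kappa/s}{2R}}\Big).
$$

This proves the claimed bound, with $e^{12h}$ in place of $e^{13h}$, when the budget is unlimited.

**Step 3: Number of queries.** Let $\tilde s=(s^{-1}-L)^{-1}\le1/(7Ld)$. Given $y$, propose $x\sim\mathcal N(y-\tilde s\nabla U(y),\tilde s\mathbb I)$, and accept it with probability

$$
\exp\{-U(x)+U(y)+\langle\nabla U(y),x-y\rangle-L|x-y|^2/2\}\in\big[e^{-L|x-y|^2},1\big].
$$

An accepted proposal has exactly the density required by $K$. By Jensen's inequality, the acceptance probability satisfies

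$$
\alpha(y)\ge\exp\{-L\tilde sd-L\tilde s^2|\nabla U(y)|^2\}.
$$

Since $|\nabla U(Y)|^2\le2|\nabla U(X)|^2+2L^2s|\xi|^2$, we get

$$
\alpha(Y)^{-2}\le e\cdot\exp\Big\{\frac{|\nabla U(X)|^2}{4Ld}\Big\}\exp\Big\{\frac{|\xi|^2}{4d}\Big\}.
$$

For $X\sim\mathbb P_0$ the last two factors are independent. Each has mean at most $(1-1/(2d))^{-d/2}\le\sqrt2$. For the first factor, this follows by averaging (B.2) over a Gaussian $v$.

One transition costs one query at $y$ and a geometric number of further queries. Its cost therefore has $L^2$ norm $O(1)$ when its starting point has law $\mathbb P_0$.

For $\theta=0$, every state visited has law $\mathbb P_0$. Changing $\theta$ multiplies probabilities by at most $e^2$. So the cost of one observation has $L^2$ norm at most $C_1JR/2$ for an absolute constant $C_1$. By Chebyshev's inequality, the total cost exceeds $C_1nJR$ with probability at most $1/n$.

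Returning $0$ on that event adds at most $h^2/n$ to the risk. Since $\mathcal W\le1$ and $h^2\le e^{13h}-e^{12h}$, the claim follows. ∎

## Appendix C: Auxiliary results

We state the published results used above.

**Lemma C.1 (Expansion; Friedman, 2008, Theorem 1.1).** Let $\pi_1,\pi_2$ be independent uniform permutations of $[M]$. With probability $1-O(1/M)$, the 4-regular multigraph they generate has second largest adjacency eigenvalue at most $7/2$. On this event, every $u\in\mathbb R^M$ with mean $\bar u$ satisfies

$$
\sum_v(u_v-\bar u)^2\le2\sum_v\sum_{j=1}^2(u_v-u_{\pi_j(v)})^2. \tag{C.1}
$$

**Lemma C.2 (Van Trees inequality; Gill and Levit, 1995).** Consider an experiment indexed by $\theta\in[-h,h]$. Suppose that its densities have a common support, are continuously differentiable in $\theta$ with bounded score, and have Fisher information at most $\mathcal J$. Under the prior density $h^{-1}\cos^2(\pi\theta/(2h))$, every possibly randomized estimator has average squared error at least $1/(\mathcal J+\pi^2/h^2)$.

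**Lemma C.3 (Likelihood identity; Chewi et al., 2025, Lemma 1).** If $f_\theta$ is a continuous density with a finite second moment, then

$$
m_{\rm DDSM}(\theta,x)=-\log f_\theta(x)+\mathbb E[\log f_{\theta,T}(X_T)\mid X_0=x]-dT .
$$

**Lemma C.4 (Spherical and Gaussian bounds).**

1. If $z$ is uniform on the unit sphere of $\mathbb R^D$ and $\mathbf e$ is a unit vector, then $\mathbb P(\langle z,\mathbf e\rangle\ge t)\le e^{-Dt^2/2}$ for $0\le t<1$ (Ball, 1997, Lemma 2.2).
2. If $\xi\sim\mathcal N(0,\mathbb I_d)$, then $\mathbb P(|\xi|\ge\sqrt d+t)\le e^{-t^2/2}$ for $t\ge0$ (Gaussian concentration).
3. A density proportional to $e^{-|x|^2/2}$ times a log-concave function has Poincaré constant at most one (Brascamp and Lieb, 1976).
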